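\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bP}{\boldsymbol{P}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
\DeclareMathOperator{\MSE}{MSE}
\DeclareMathOperator{\sign}{sign}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}

\begin{document}

\title{Optimized quantization for Lasso recovery:\\ a short proof of the sharp rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
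\maketitle

\begin{abstract}
This letter concerns Lasso recovery of a unit norm signal from $M$ Gaussian measurements, each quantized to $Q$ levels. Gu, Tu, Shi, Case, Needell and Plan proposed minimizing the mean squared quantization error under a constraint that removes the scaling bias of the Lasso. We give a short proof that the recovery error is then $O(Q^{-1}\sqrt{d/M})$, where $d$ is the effective dimension of the signal set. Their bound, as printed, has $Q^{-2}$ in place of $Q^{-1}$ and an additional term of order $M^{-1/2}$. We show that the printed bound is false in general, that the additional term is unnecessary, and that the corrected rate is sharp.
\end{abstract}

\section{Introduction}\label{intro}

Let $\bx$ be an unknown unit vector in a known set $K\subset\R^N$, such as a subspace or a set of sparse vectors. We observe
\begin{equation}\label{model}
\by_i=f((\bPhi\bx)_i),\qquad i=1,\dots,M,
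\end{equation}
where $\bPhi\in\R^{M\times N}$ is Gaussian and $f$ is a quantizer with $Q$ levels. The $K$-Lasso estimates $\bx$ by solving
\begin{equation}\label{goal}
\text{minimize}\quad\|\bPhi\bx'-\by\|_2\quad\text{subject to}\quad\bx'\in K.
\end{equation}

Plan and Vershynin \cite{PV} showed that $\bx'$ approximates a multiple $\mu\bx$ of the signal. The error is governed by an effective dimension $d(K)$ and two noise parameters $\sigma,\eta$ of $f$. Thrampoulidis, Abbasi and Hassibi \cite{TAH} found exact asymptotics for the regularized Lasso, and showed that Lloyd-Max quantizers are stationary points of $\sigma^2/\mu^2$. Slawski and Li \cite{SL} proved global optimality for an equivalent ratio, among symmetric quantizers.

Gu et al.\ \cite{Gu} take $f$ to minimize the mean squared error subject to $\mu=1$. Their main result is that the recovery error then decays like $M^{-1/2}$, while with Lloyd-Max quantization it levels off. The bound they state \cite[Corollary 3.2]{Gu} is
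\begin{equation}\label{printed}
\|\bx'-\bx\|_2\lesssim\frac{\sqrt{d(K)}\,(Q^{-2}+Q^{-4})+2+(Q^{-2}+Q^{-4})}{\sqrt M}.
\end{equation}
\emph{With an absolute constant, \eqref{printed} is false.} The last step of its proof inserts a bound on $\sigma^2$ where a bound on $\sigma$ is needed, and Section \ref{sharp} gives a counterexample. We therefore prove, under the same hypotheses, the corrected bound
\begin{equation}\label{main}
\|\bx'-\bx\|_2\lesssim\frac1Q\sqrt{\frac{d(K)}{M}}.
\end{equation}
This rate is sharp. It implies \eqref{printed} when $Q$ is bounded or $d(K)\lesssim Q^2$, and improves on it when $d(K)\ll Q^2$. The comparison with Lloyd-Max quantization is correct, and we prove it too.

The argument in \cite{Gu} applies the theorem of Plan and Vershynin after estimating $\sigma$ and $\eta$. The estimates use Lagrange multipliers, a comparison of fourth moments, a perturbation of the optimal levels, and the asymptotic high-resolution distortion formula. We apply the same theorem, and replace those estimates by three steps of a few lines each:
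\begin{enumerate}
\item Rounding $\arctan t$ gives a quantizer with mean squared error $O(Q^{-2})$.
\item The Lloyd-Max error $z$ at a standard normal input $g$ satisfies $\E[z^2g^2]=3\,\E[z^2]$.
\item The optimal quantizer with $\mu=1$ is a multiple of a Lloyd-Max quantizer.
\end{enumerate}
The first step proves a case of Pierce's bound \cite{Pierce} by the classical device of companding \cite{Bennett}. The third is essentially the observation of \cite{TAH,SL}; similar rescalings appear in distributed mean estimation \cite{EDEN,Erez}. The second step is one use of Stein's integration by parts \cite{Stein}, and it removes the constant $2$ from \eqref{printed}. We have not seen this identity elsewhere. Its consequence $\E[z^2g^2]\lesssim Q^{-2}$ can also be obtained from H\"older's inequality and the distortion mismatch theory of Graf, Luschgy and Pag\`es \cite{GLP}, which rests on Zador's theorem and a maximal inequality.

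\section{Preliminaries and Model}\label{prelim}

\paragraph{Preliminaries}
Our conventions are those of \cite{Gu,PV}. ``High probability'' means probability at least $0.99$, and the constants in $\lesssim$, $\gtrsim$ and $\asymp$ are absolute. The variable $g$, the vector $\bg\in\R^N$ and the matrix $\bPhi$ have independent standard normal entries. The signal $\bx\in S^{N-1}$ is fixed, and $B_2$ is the Euclidean unit ball.

\begin{defn}
The parameters of a quantizer $f$ are
\[
\mu=\E[f(g)g],\qquad \sigma^2=\E[(f(g)-\mu g)^2],\qquad \eta^2=\E[(f(g)-\mu g)^2g^2].
\]
For a cone $D$, put $w(D)=\E\sup_{\bu\in D\cap B_2}\langle\bu,\bg\rangle$. If $\mu\bx\in K$, the \emph{effective dimension} is $d(K)=w(D)^2$, where $D=\{\tau(\bu-\mu\bx):\tau\ge0,\ \bu\in K\}$ is the tangent cone.
\end{defn}

We exclude the case $K=\{\mu\bx\}$, in which $\bx'=\mu\bx$ and there is nothing to prove. Then $D$ contains a unit vector, so
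\begin{equation}\label{dlow}
d(K)\ge(\E\max\{g,0\})^2=1/(2\pi).
\end{equation}
As in \cite{Gu}, we assume throughout that $M\ge C_0\,d(K)$ for a large absolute constant $C_0$.

\begin{thm}[{\cite[Theorem 1.4]{PV}}]\label{pv}
If $\mu\bx\in K$, then with high probability every solution of \eqref{goal} satisfies
\[
\|\bx'-\mu\bx\|_2\lesssim\big(\sqrt{d(K)}\,\sigma+\eta\big)/\sqrt M.
\]
\end{thm}

This theorem is quoted without proof in \cite{Gu}. For completeness we recall the argument of Plan and Vershynin. It uses Gordon's theorem \cite{Gordon}, in the form of \cite[Theorem 4.2]{PV}: for a cone $D$ and $r>0$, with probability at least $1-e^{-r^2/2}$,
\[
\inf_{\bu\in D\cap S^{N-1}}\|\bPhi\bu\|_2\ge\sqrt{M-1}-w(D)-r.
\]

\begin{proof}
Let $\bP$ be the orthogonal projection onto $\bx^\perp$. The matrix $\bPhi\bP$ is independent of $\bPhi\bx$. Hence, for any vector $\bxi$ that is a function of $\bPhi\bx$,
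\begin{equation}\label{cond}
\text{given }\bPhi\bx,\text{ the vector }\bP\bPhi^T\bxi\text{ is distributed as }\|\bxi\|_2\,\bP\bg.
\end{equation}
Take $\bxi=\by-\mu\bPhi\bx$ and write $\bPhi^T\bxi=\langle\bPhi\bx,\bxi\rangle\bx+\bP\bPhi^T\bxi$. The coefficient of $\bx$ is a sum of $M$ independent centered variables of variance $\eta^2$, and $\E\|\bxi\|_2^2=M\sigma^2$. Since $\bP\bg=\E[\bg\mid\bP\bg]$, Jensen's inequality gives $\E\sup_{\bu\in D\cap B_2}\langle\bu,\bP\bg\rangle\le w(D)$. Therefore
\[
Z:=\sup_{\bu\in D\cap B_2}\langle\bu,\bPhi^T\bxi\rangle\ge0
\qquad\text{satisfies}\qquad
\E Z\le\sqrt M\big(\sqrt{d(K)}\,\sigma+\eta\big).
\]
By Markov's inequality, $Z\le200\,\E Z$ with probability at least $0.995$. By \eqref{dlow} and Gordon's theorem with $r=4$, with probability at least $0.995$ we have $\|\bPhi\bu\|_2\ge\frac12\sqrt M\|\bu\|_2$ for all $\bu\in D$. The vector $\bv=\bx'-\mu\bx$ lies in $D$, and $\|\bPhi\bv-\bxi\|_2\le\|\bxi\|_2$ by optimality. On both events,
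\[
\tfrac14M\|\bv\|_2^2\le\|\bPhi\bv\|_2^2\le2\langle\bv,\bPhi^T\bxi\rangle\le400\,\E Z\cdot\|\bv\|_2.\qedhere
\]
\end{proof}

\paragraph{Model}
Fix $Q\ge2$. A \emph{quantizer} is a real function that is constant on each of at most $Q$ intervals partitioning $\R$. Its values are its \emph{levels}. Any scalar multiple of a quantizer is a quantizer. Put
\[
\MSE(f)=\E[(f(g)-g)^2],\qquad e_Q=\min_f\MSE(f).
\]
It is classical that the minimum is attained \cite{GL}, and we call any minimizer a \emph{Lloyd-Max quantizer} \cite{Lloyd,Max}. The quantizer proposed in \cite{Gu} minimizes $\MSE(f)$ subject to $\mu(f)=1$.

\section{Theoretical Results}\label{theory}

\subsection{Minimizing the MSE without restriction}\label{free}

We begin with the parameters of a Lloyd-Max quantizer.

\begin{lem}\label{key}
Let $h$ be a Lloyd-Max quantizer and let $z=g-h(g)$. Then:
\begin{enumerate}
\item[(i)] $e_Q\le6\pi^2/Q^2$ and $e_Q\le1-2/\pi$;
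\item[(ii)] $\mu(h)=\E[h(g)^2]=1-e_Q$ and $\E[z^2g^2]=3e_Q$;
\item[(iii)] $\sigma(h)\lesssim1/Q$ and $\eta(h)\lesssim1/Q$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Round $\arctan t$ toward zero to an integer multiple $\theta$ of $\pi/Q$, and put $q(t)=\tan\theta$. At most $Q$ such multiples lie in $(-\pi/2,\pi/2)$ and $q$ is monotone, so $q$ is a quantizer. The derivative of $\tan$ between $\theta$ and $\arctan t$ is at most $1+t^2$, so
\[
|t-q(t)|\le\pi(1+t^2)/Q.
\]
Since $\E[(1+g^2)^2]=6$, the first bound follows. The quantizer $\sqrt{2/\pi}\,\sign(t)$ gives the second.

(ii) The quadratic $s\mapsto\MSE(sh)$ is minimal at $s=1$, so $\E[z\,h(g)]=0$. Hence $\E[zg]=\E[z^2]=e_Q$ and $\E[h(g)^2]=\mu(h)=1-e_Q$.

Next, $h$ sends almost every $t$ to its nearest level, since otherwise doing so would lower the MSE. After changing $h$ on a null set, $(t-h(t))^2$ is therefore the squared distance from $t$ to a finite set. So $F(t)=t\,(t-h(t))^2$ is \emph{continuous} and piecewise polynomial. Integration by parts against the normal density then leaves no boundary terms, and
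\[
\E[z^2g^2]=\E[gF(g)]=\E[F'(g)]=\E[z^2]+2\,\E[zg]=3e_Q.
\]

(iii) By (ii), $h(g)-\mu g=e_Qg-z$. The triangle inequality in $L^2$ gives $\sigma\le e_Q+\sqrt{e_Q}$ and $\eta\le\sqrt3\,(e_Q+\sqrt{e_Q})$. Now apply (i).
\end{proof}

The lemma locates the level at which the Lloyd-Max recovery error stops decreasing. The following is the corrected form of \cite[Corollary 3.1]{Gu}.

\begin{cor}\label{lm}
Suppose $f$ is a Lloyd-Max quantizer and $\mu\bx\in K$. Then $e_Q\asymp Q^{-2}$, and with high probability every solution of \eqref{goal} satisfies
\[
\Big|\,\|\bx'-\bx\|_2-e_Q\Big|\lesssim\frac1Q\sqrt{\frac{d(K)}M}.
\]
\end{cor}

\begin{proof}
Since $\|\bx-\mu\bx\|_2=e_Q$, the left side is at most $\|\bx'-\mu\bx\|_2$. Apply Theorem \ref{pv}, Lemma \ref{key}(iii) and \eqref{dlow}. It remains to bound $e_Q$ from below. The normal density is less than $1/2$, so a union bound over the levels of any quantizer $f$ gives
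\begin{equation}\label{small}
\Prob\big(|f(g)-g|\le r\big)\le rQ\qquad(r>0).
\end{equation}
Taking $r=1/(2Q)$ yields $e_Q\ge1/(8Q^2)$.
\end{proof}

\subsection{Minimizing the MSE with restriction $\mu=1$}\label{restricted}

The main result now follows by rescaling.

\begin{thm}\label{mainthm}
The minimizers of $\MSE(f)$ subject to $\mu(f)=1$ are exactly the functions $h/(1-e_Q)$ with $h$ a Lloyd-Max quantizer. If $f$ is such a minimizer, $\bx\in K\cap S^{N-1}$ and $M\ge C_0\,d(K)$, then with high probability every solution of \eqref{goal} satisfies
\[
\|\bx'-\bx\|_2\lesssim\frac1Q\sqrt{\frac{d(K)}M}.
\]
\end{thm}

\begin{proof}
Let $f$ be any quantizer with $\mu(f)=1$, and put $c=\E[f(g)^2]>0$. Expanding the squares,
\[
\MSE(f)=c-1,\qquad \MSE(f/c)=1-1/c.
\]
By the first identity, the problem is to minimize $c$. By the second, $c\ge1/(1-e_Q)$, with equality exactly when $f/c$ is a Lloyd-Max quantizer. By Lemma \ref{key}(ii), each $h/(1-e_Q)$ has $\mu=1$ and attains equality. This identifies the minimizers.

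Multiplying $h$ by $1/(1-e_Q)\le\pi/2$ multiplies $\sigma$ and $\eta$ by the same factor. Hence $\sigma(f),\eta(f)\lesssim1/Q$ by Lemma \ref{key}(iii). Theorem \ref{pv} and \eqref{dlow} finish the proof.
\end{proof}

\begin{rmk}[The two quantizers compared]
By Corollary \ref{lm}, the Lloyd-Max error is of order $Q^{-2}$ for every $M$ larger than a suitable constant times $Q^2d(K)$. By Theorem \ref{mainthm}, the error under the restriction $\mu=1$ tends to zero at rate $M^{-1/2}$. This is the advantage asserted in \cite{Gu}.
\end{rmk}

\subsection{Sharpness of the rate}\label{sharp}

This subsection is not needed for the upper bounds. It shows that no choice of quantizer improves on \eqref{main} for ordinary least squares, where $d(K)=(\E\|\bg\|_2)^2\asymp N$. The asymptotic least squares formula in \cite[(5)]{TAH}, which is linear in $\sigma$, already points to this.

\begin{prop}\label{lower}
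Suppose $K=\R^N$ and $M\ge N\ge2$. For any quantizer, with probability at least $0.7$ the solution of \eqref{goal} satisfies
\[
\|\bx'-\bx\|_2\gtrsim\frac1Q\sqrt{\frac NM}.
\]
\end{prop}

\begin{proof}
Let $\bxi=\by-\bPhi\bx$, which is almost surely nonzero. The normal equations $\bPhi^T\bPhi(\bx'-\bx)=\bPhi^T\bxi$ give
\begin{equation}\label{normal}
\|\bx'-\bx\|_2\ge\|\bP\bPhi^T\bxi\|_2/\|\bPhi\|^2,
\end{equation}
where $\|\bPhi\|$ is the operator norm. Each of the following events has probability at least $0.9$:
\[
\|\bxi\|_2\ge\frac{\sqrt{M/2}}{20Q},\qquad
\frac{\|\bP\bPhi^T\bxi\|_2}{\|\bxi\|_2}\ge\frac{\sqrt{(N-1)/2}}{20},\qquad
\|\bPhi\|\le20\sqrt M.
\]
For the first, \eqref{small} shows that each entry of $\bxi$ has modulus at most $1/(20Q)$ with probability at most $1/20$. By Markov's inequality, the probability that more than half the entries do so is at most $0.1$. For the second, \eqref{cond} shows that the ratio is distributed as the norm of a standard normal vector in $\R^{N-1}$. The same argument applies, because $\Prob(|g|\le1/20)\le1/20$. The third follows from Markov's inequality and the standard bound $\E\|\bPhi\|\le\sqrt M+\sqrt N$ \cite[Theorem 5.32]{Ver}. Substitute the three bounds into \eqref{normal}.
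\end{proof}

\begin{rmk}[The printed bound]
Take $K=\R^N$, $N=Q^4$ and any $M\ge C_0N$. The right side of \eqref{printed} is $O(1/\sqrt M)$. By Proposition \ref{lower}, the error is $\gtrsim Q/\sqrt M$ with probability at least $0.7$. Letting $Q\to\infty$ disproves \eqref{printed}.

In general, the right side of \eqref{main} divided by that of \eqref{printed} is of order
\[
\kappa=\min\big\{Q,\ \sqrt{d(K)}/Q\big\}.
\]
So Theorem \ref{mainthm} proves \eqref{printed}, for all $K$, on every range of parameters where $\kappa$ is bounded. For $K=\R^N$, Proposition \ref{lower} disproves it on every range where $\kappa$ is unbounded.
\end{rmk}

\section{Numerical Example}\label{example}

The case $Q=2$ can be checked by hand. The Lloyd-Max quantizer is $h(t)=a\sign(t)$ with $a=\E|g|=\sqrt{2/\pi}$, and $e_2=1-a^2$. Since $\E|g|^3=2a$,
\[
\E[z^2g^2]=\E[(|g|-a)^2g^2]=3-4a^2+a^2=3e_2,
\]
in agreement with Lemma \ref{key}. As $M\to\infty$, the recovery error with $h$ approaches $e_2\approx0.363$. The restricted minimizer is $\sqrt{\pi/2}\,\sign(t)$. Thus moving the levels from about $\pm0.798$ to about $\pm1.253$ makes the error tend to zero.

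\section{Conclusion}\label{conclusion}

The quantizer proposed in \cite{Gu} is a rescaled Lloyd-Max quantizer, and one integration by parts bounds its noise parameter $\eta$ in terms of the mean squared error. Together with an explicit quantizer, this gives the recovery rate $Q^{-1}\sqrt{d(K)/M}$ for every $Q\ge2$, without high-resolution asymptotics. The rate is sharp for least squares. The quadratic rate $Q^{-2}$ describes the Lloyd-Max bias, which the restriction $\mu=1$ removes. We have not revisited the separate result of \cite{Gu} on signals whose norm is only approximately known.

\begin{thebibliography}{99}

\bibitem{PV}
Y.~Plan, R.~Vershynin, The generalized Lasso with non-linear observations, IEEE Trans. Inform. Theory 62 (2016) 1528--1537. Numbering as in arXiv:1502.04071.

\bibitem{TAH}
C.~Thrampoulidis, E.~Abbasi, B.~Hassibi, The LASSO with non-linear measurements is equivalent to one with linear measurements, in: Advances in Neural Inform. Proc. Systems, 2015. Numbering as in arXiv:1506.02181.

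\bibitem{SL}
M.~Slawski, P.~Li, Linear signal recovery from $b$-bit-quantized linear measurements: precise analysis of the trade-off between bit depth and number of measurements, arXiv:1607.02649 (2016).

\bibitem{Gu}
X.~Gu, S.~Tu, H.-J.~M. Shi, M.~Case, D.~Needell, Y.~Plan, Optimizing quantization for Lasso recovery, arXiv:1606.03055. All references are to the version of June 2016.

\bibitem{Pierce}
J.~N. Pierce, Asymptotic quantizing error for unbounded random variables, IEEE Trans. Inform. Theory 16 (1970) 81--83.

\bibitem{Bennett}
W.~R. Bennett, Spectra of quantized signals, Bell Syst. Tech. J. 27 (1948) 446--472.

\bibitem{EDEN}
S.~Vargaftik, R.~Ben Basat, A.~Portnoy, G.~Mendelson, Y.~Ben-Itzhak, M.~Mitzenmacher, EDEN: Communication-efficient and robust distributed mean estimation for federated learning, arXiv:2108.08842 (2021).

\bibitem{Erez}
U.~Erez, A note on scaling in randomly rotated quantization and its connection to the CDEF $+1$ Pythagorean relation, arXiv:2609.08759 (2026).

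\bibitem{Stein}
C.~M. Stein, Estimation of the mean of a multivariate normal distribution, Ann. Statist. 9 (1981) 1135--1151.

\bibitem{GLP}
S.~Graf, H.~Luschgy, G.~Pag\`es, Distortion mismatch in the quantization of probability measures, ESAIM Probab. Stat. 12 (2008) 127--153.

\bibitem{Gordon}
Y.~Gordon, On Milman's inequality and random subspaces which escape through a mesh in $\R^n$, in: Geometric Aspects of Functional Analysis, Lecture Notes in Math. 1317, Springer, 1988, pp. 84--106.

\bibitem{GL}
S.~Graf, H.~Luschgy, Foundations of Quantization for Probability Distributions, Lecture Notes in Math. 1730, Springer, 2000.

\bibitem{Lloyd}
S.~P. Lloyd, Least squares quantization in PCM, IEEE Trans. Inform. Theory 28 (1982) 129--137.

\bibitem{Max}
J.~Max, Quantizing for minimum distortion, IRE Trans. Inform. Theory 6 (1960) 7--12.

\bibitem{Ver}
R.~Vershynin, Introduction to the non-asymptotic analysis of random matrices, in: Compressed Sensing: Theory and Applications, Cambridge Univ. Press, 2012, pp. 210--268.

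\end{thebibliography}

\end{document}
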